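# A PAC-Bayesian Approach to Certifying Generalization without Assuming Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a finite-sample upper confidence bound on the risk of a model trained on all $n$ available examples. The bound is valid for every learning algorithm. It is computed by retraining on $\mathcal O(\log^3 n)$ subsamples and measuring distances between the resulting models. If the algorithm happens to be $\beta$-stable near the observed sample, the bound exceeds the training error by $\mathcal O\big(\beta\log(n/\delta)+\sqrt{\log(1/\delta)/n}\big)$ in expectation, where $1-\delta$ is the confidence. For polynomially small $\delta$, this is the optimal rate for algorithms known in advance to be uniformly stable, and we prove that no amount of retraining improves it. The subsamples must be chosen adaptively: for any form of cross-validation with polynomially many fits, the worst-case stability term is at least of order $\sqrt\beta$, up to a logarithm. The proof combines a PAC-Bayesian posterior over the deleted examples with a perturbation analysis showing that this posterior settles under retraining. The results also hold for graph-dependent samples, with optimal dependence on the maximum degree.

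## 1 Introduction

Algorithmic stability is one of the main tools for proving that a learning algorithm generalizes (Bousquet & Elisseeff, 2002). A sequence of works (Feldman & Vondrák, 2018; 2019; Bousquet et al., 2020; Nguyen-Cung & Nguyen, 2026) has shown that a uniformly $\beta$-stable algorithm has generalization gap $\mathcal O\big(\beta\log(1/\delta)+\sqrt{\log(1/\delta)/n}\big)$ with probability $1-\delta$. Dewasurendra (2026) proved that this rate is optimal.

To use these bounds, one must first prove stability on every possible training set. For neural networks this is seldom possible, and even a single model selection step can make it false. Distribution-dependent notions of stability (Kutin & Niyogi, 2002; Kuzborskij & Lampert, 2018) ask for less, but they involve the unknown data distribution. Black-box tests of distributional stability have little power unless one has much more data than was used for training (Kim & Barber, 2023).

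Hold-out estimates need no assumption on the algorithm, but they certify a model trained on less data. Cross-validation and progressive validation have assumption-free guarantees for mixtures of such models (Blum et al., 1999; see also Langford, 2005). The sharper cross-validation intervals of Bayle et al. (2020) are asymptotic and assume stability. This leaves a basic question. Can a few retraining runs certify the final model at the rate of stability theory, while remaining valid if the algorithm is not stable at all?

We show that they can, provided distances between trained models can be measured. Our certificate is always valid. Its slack is governed by the stability of the algorithm around the sample at hand, which need not be known. The slack is optimal when $\delta$ is polynomially small in $n$, and is within an additive $\mathcal O(\beta\log n)$ of optimal otherwise.

We also show that cross-validation cannot do this. If polynomially many subsamples are chosen before any trained model is inspected, the best stability term is $\sqrt\beta$ up to logarithms. At $\beta=n^{-1/2}$, adaptivity therefore improves the certifiable rate from $n^{-1/4}$ to $n^{-1/2}$, up to logarithms.

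The proof rests on two ideas. First, a uniformly drawn hold-out set of size $k$ has sampling noise of order $k^{-1/2}$. We instead draw held-out examples in proportion to the function that will be evaluated on them. A change of measure then cancels the noise and leaves an error of order $1/k+k/n$. Second, this prescription is circular, because the function depends on which examples were held out. We resolve the circularity by iteration, and show that local stability makes the iteration contract.

Section 2 gives the setting. Section 3 presents the certificate, the lower bounds and a comparison with earlier results. Section 4 discusses limitations and open problems.

## 2 Background

We first fix notation and assumptions, then define certificates, and finally recall the PAC-Bayes inequality that we use.

### 2.1 Analysis Setup

Let $[n]=\{1,\dots,n\}$ with $n\ge2$. The sample is $S=(z_1,\dots,z_n)$, and $S_K$ is the subsample indexed by $K\subseteq[n]$. For a function $g$, write
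$$\langle g\rangle_S=\frac1n\sum_{i=1}^n g(z_i),\qquad \langle g\rangle_{\mathcal D}=\mathbb E_{z\sim\mathcal D}\,g(z).$$
The training error and risk of a hypothesis $h$ are $L_S(h)=\langle\ell(h,\cdot)\rangle_S$ and $L_{\mathcal D}(h)=\langle\ell(h,\cdot)\rangle_{\mathcal D}$. We write $x_+=\max(x,0)$ and $p=\log(1/\delta)$. All maps are measurable. We assume the following.

- **A1.** Each $z_i$ has marginal law $\mathcal D$. There are known sets $N_i\ni i$ of size at most $d$ such that $z_i$ is independent of $(z_j)_{j\notin N_i}$.
- **A2.** The loss $\ell$ takes values in $[0,1]$.
- **A3.** The algorithm $A$ can be run on any subsample $S_K$. If it is randomized, we condition on a seed that is independent of $S$ and shared by all runs.
- **A4.** We can evaluate a pseudometric $\rho$ on hypotheses with $|\ell(h,z)-\ell(h',z)|\le\rho(h,h')$ for all $z$.

For i.i.d. data, A1 holds with $N_i=\{i\}$ and $d=1$. It also holds for a dependency graph of maximum degree $d-1$.

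If the loss is Lipschitz in the parameters, $\rho$ can be a multiple of the parameter distance. For feedforward and graph networks with bounded spectral norms, the perturbation bounds of Neyshabur et al. (2018) and Liao et al. (2021) supply such a constant for any Lipschitz loss. Some information of this kind is necessary, since losses on $S$ alone cannot rule out a final model with loss $1$ everywhere outside $S$.

### 2.2 Certificates and Observed Stability

Let $\hat h=A(S)$ be the final model. A *certificate* is a randomized procedure that sees $S$, runs $A$ on subsamples, and outputs a number $U$. It is *$\delta$-valid* if
$$\mathbb P\big(L_{\mathcal D}(\hat h)>U\big)\le\delta$$
for every algorithm and every data law satisfying A1.

A certificate is *non-adaptive* if it chooses all its subsamples before seeing any output of $A$, including $\hat h$. The choice may depend on $S$. This class includes procedures based on leave-one-out, repeated random splits, and ordinary or stratified cross-validation.

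We say that $A$ is *$\beta$-stable at $S$* if
$$\rho\big(A(S_K),A(S_{K\setminus\{i\}})\big)\le\beta\qquad\text{whenever } i\in K\subseteq[n]\text{ and } n-|K|<1/\beta .$$
This property persists as $\beta$ increases. The *observed stability* $\beta(S)$ is the infimum of the $\beta>0$ for which it holds.

Observed stability can be much smaller than uniform stability. Consider choosing between two fixed hypotheses by training error. Near a tie, one deletion switches the output. If the total losses on $S$ differ by more than an integer $r\ge1$, however, then $\beta(S)\le1/r$.

### 2.3 Background of PAC-Bayes Analysis

We use the single-draw form of the PAC-Bayes inequality (Blanchard & Fleuret, 2007; Catoni, 2007), with a uniform prior.

**Lemma 2.1.** *Let $\mathcal I$ be finite. Suppose $M(\iota,S)>0$ and $\mathbb E_S M(\iota,S)\le1$ for each fixed $\iota\in\mathcal I$. Let $Q$ be a distribution with full support on $\mathcal I$, depending arbitrarily on $S$ and on auxiliary randomness. If $\iota\sim Q$, then with probability at least $1-\delta$,*
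$$\log M(\iota,S)\le\log\big(|\mathcal I|\,Q(\iota)\big)+\log(1/\delta).$$

In our application, $\iota$ is a list of examples to delete.

## 3 Risk Certificates

This section states the main results and explains the ideas behind them. Complete proofs are in the appendix.

### 3.1 A Certificate at One Scale

Fix a scale $k=2^J$ with $J\ge0$, and put $m=2k-1$. A *list* is a vector $\iota\in[n]^m$. Position $t\in[m]$ has *level* $j(t)=\lfloor\log_2t\rfloor$, so level $j\in\{0,\dots,J\}$ contains $2^j$ positions.

Given a list, let $h_j$ be the model trained after deleting $\bigcup_{t<2^{j+1}}N_{\iota_t}$. Define
$$f_j=\ell(h_j,\cdot)-\ell(h_{j+1},\cdot)\quad(j<J),\qquad f_J=\ell(h_J,\cdot).$$
Let $\varphi_j$ be $k2^{-j}f_j$ clipped to $[-1,1]$. The *weights* of the list are
$$v_j=1-\tfrac14\big(\varphi_j-\langle\varphi_j\rangle_S\big).\tag{1}$$
They satisfy $\frac12\le v_j\le\frac32$ and $\langle v_j\rangle_S=1$.

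Call the list *regular* if $\rho(\hat h,h_0)\le1/k$ and $\rho(h_j,h_{j+1})\le2^j/k$ for all $j<J$. For a regular list no clipping occurs, and
$$\sum_{j=0}^J2^j\varphi_j=k\,\ell(h_0,\cdot).\tag{2}$$
Position $t$ is *clean* if $\iota_s\notin N_{\iota_t}$ for all $s\ne t$. Let $c(\iota)$ count the positions that are not clean.

**Procedure.** Set $v^{(0)}_j\equiv1$ and $R=2J+3$.

1. For $r=1,\dots,R$, draw a fresh list with independent entries according to
$$\mathbb P(\iota_t=i)=v^{(r-1)}_{j(t)}(z_i)/n.$$
Train its $J+1$ models, and let $v^{(r)}$ be its weights.
2. Let $\iota$ be the last list. Compute the *mismatch*
$$\Delta=\sum_{t=1}^m\log\frac{v^{(R-1)}_{j(t)}(z_{\iota_t})}{v^{(R)}_{j(t)}(z_{\iota_t})}.$$
3. If $\iota$ is not regular, output $U_k=1$. Otherwise output
$$U_k=L_S(\hat h)+\frac4k\Big(\log\frac1\delta+\Delta+2c(\iota)+1\Big)+\frac{12dk}{n}.\tag{3}$$

**Lemma 3.1 (Validity).** *For every scale $k$ and $\delta\in(0,1)$, the certificate $U_k$ is $\delta$-valid.*

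For a fixed list, each clean example is independent of the models evaluated on it. We can therefore place a fair multiplicative bet on each one, as in progressive validation and betting confidence intervals (Blum et al., 1999; Waudby-Smith & Ramdas, 2024). By (2), the logarithm of the payoff contains $k/4$ times the generalization gap of $h_0$. Its other main term nearly equals the change-of-measure cost in Lemma 2.1, and $\Delta$ is their difference.

The mismatch is a sum of $2k-1$ terms and could be of order $k$. The next lemma shows that local stability makes it at most logarithmic.

**Lemma 3.2 (Perturbation Bound).** *Fix $S$, and suppose that $A$ is $\beta$-stable at $S$. If $\varepsilon:=2d\beta k\le1/5$, then every list is regular and*
$$\mathbb E\,\Delta_+\le25\,\varepsilon\,(J+1)+1,$$
*where the expectation is over the procedure's randomness.*

Changing one entry of the list changes $v_j$ by at most $\varepsilon2^{-j}$. This makes the expected update of the weights a contraction. After $R$ rounds, successive weights at level $j$ differ by about $\varepsilon2^{-j/2}$ in root mean square, so each level contributes about $\varepsilon$ to $\Delta$. The dyadic telescoping and the second-moment calculation adapt arguments of Feldman & Vondrák (2018; 2019) and Bousquet et al. (2020).

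### 3.2 Adapting to the Observed Stability

The best scale depends on $\beta(S)$. We run the procedure on a grid of scales and take a union bound, as Neyshabur et al. (2018) and Liao et al. (2021) do for statistics of learned weights.

**Theorem 3.3 (Risk Certificate).** *Under A1–A4, for every $\delta\in(0,1/4]$ there is a $\delta$-valid certificate $U$ that runs $A$ at most $\mathcal O(\log^3n)$ times, in $\mathcal O(\log n)$ adaptive rounds. For every algorithm and every sample $S$,*
$$\mathbb E\big[(U-L_S(\hat h))_+\,\big|\,S\big]\le C\left(d\,\beta(S)\log\frac n\delta+\sqrt{\frac{d\log(1/\delta)}{n}}\right),$$
*where $C$ is a universal constant.*

The certificate never computes $\beta(S)$, which is defined through exponentially many subsamples. It inspects only the few models that it trains. Its existence also yields a generalization bound in terms of the observed sample.

**Corollary 3.4.** *Under A1–A4, for every algorithm and $\delta\in(0,1/4]$, with probability at least $1-\delta$,*
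$$\big|L_{\mathcal D}(\hat h)-L_S(\hat h)\big|=\mathcal O\left(d\,\beta(S)\log\frac n\delta+\sqrt{\frac{d\log(1/\delta)}{n}}\right).$$

### 3.3 Lower Bounds

The next theorem limits what any valid certificate can achieve on a stable algorithm. Its first part allows an unlimited number of runs.

**Theorem 3.5 (Limits of Certification).** *Let $d$ divide $n$, and let the sets $N_i$ be consecutive blocks of size $d$. There is a learning problem satisfying A2 and A4 with the following properties, for a universal $c_0>0$ and all $\beta\in(0,1]$ and $\delta\in(0,1/4]$.*

1. *For every $\delta$-valid certificate, there are a data law and an algorithm that is $\beta$-stable at every sample such that, with probability at least $1/4$,*
$$U-L_{\mathcal D}(\hat h)\ge c_0\min\Big\{1,\ d\beta p+\sqrt{dp/n}\Big\}.$$
2. *If the certificate is non-adaptive and uses at most $q$ subsamples, the same statement holds with the right-hand side*
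$$c_0\min\left\{1,\ p\sqrt{\frac{d\beta}{p+\log(q+1)}}\right\}.$$

The proof compares a stable algorithm that knows a good predictor with a decoy that overfits pure noise. With non-negligible probability, the two return identical models on every subsample inspected. A valid certificate must allow for the decoy.

In these instances $\hat h$ does not depend on the data, so $\mathbb E|L_S(\hat h)-L_{\mathcal D}(\hat h)|\le\sqrt{d/n}$. The upper bound of Theorem 3.3 therefore also applies to their slack over $L_{\mathcal D}(\hat h)$. By part 1, it is optimal up to constants whenever $\delta\le n^{-a}$ for a fixed $a>0$.

For independent data, the non-adaptive rate is also attained.

**Proposition 3.6.** *Let $d=1$, $\beta\in(0,1/2]$ and $\delta\in(0,1/4]$. There is a non-adaptive $\delta$-valid certificate with $\mathcal O(\log n)$ runs such that*
$$\mathbb E\big(U-L_{\mathcal D}(\hat h)\big)_+=\mathcal O\big(\sqrt{\beta p}+\sqrt{p/n}\big)$$
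*for every algorithm that is $\beta$-stable at every sample.*

Thus, with polynomially many runs, $\delta\le n^{-a}$ and $\beta p\le1$, the optimal stability term is $\Theta(\sqrt{\beta p})$ without adaptivity and $\Theta(\beta p)$ with it.

### 3.4 Comparison with Other Bounds

| Method | Valid for every algorithm | Retraining runs | Stability term |
|---|---|---|---|
| Bousquet & Elisseeff (2002) | no | 0 | $\beta\sqrt{np}$ |
| Bousquet et al. (2020) | no | 0 | $\beta p\log n$ |
| Nguyen-Cung & Nguyen (2026) | no | 0 | $\beta p$ |
| One hold-out set plus distance | yes | 1 | $(\beta p)^{1/3}$ |
| Proposition 3.6 | yes | $\mathcal O(\log n)$ | $\sqrt{\beta p}$ |
| Theorem 3.3 | yes | $\mathcal O(\log^3n)$ | $\beta(S)\,(p+\log n)$ |

*Table 1: Bounds on the risk of the final model for i.i.d. data. Constants and the common term $\sqrt{p/n}$ are omitted.*

#### 3.4.1 Bounds That Assume Stability

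The first three rows require stability on all samples and give no guarantee when that assumption fails. For polynomially small $\delta$, Theorem 3.3 matches the best of them, with the observed quantity $\beta(S)$ in place of $\beta$.

For graph-dependent data, Zhang et al. (2019) assume uniform stability and obtain $\mathcal O\big(d\beta+(\beta+1/n)\sqrt{\Lambda p}\big)$, where $\Lambda\ge n$ is the forest complexity of the graph. That bound is vacuous at $\beta=n^{-1/2}$, whereas ours tends to zero for bounded $d$ and polynomially small $\delta$.

#### 3.4.2 Bounds That Avoid the Assumption

One can withhold $b$ examples, validate the reduced model, and add its distance to $\hat h$, in the manner of Bax & Le (2015). This costs $b\beta+\sqrt{p/b}$ in the worst case and gives the fourth row.

Bagging provides a form of stability for any base algorithm, but changes the predictor (Soloff et al., 2024). Elmecker-Plakolm & Wicker (2026) use certification methods to control the effect of replacing a training point. Sensitivity preprocessing (Cummings & Durfee, 2020) enforces stability using only subsamples, but in general evaluates exponentially many of them. Our certificate keeps the predictor, treats training as a black box, and uses polylogarithmically many runs.

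## 4 Discussion

We have shown that the rate of stability theory can be certified after training, without first proving that the algorithm is stable. Reaching it with few runs requires letting the trained models determine which examples are held out.

The result has limitations. At constant confidence, an additive term $d\beta\log n$ separates the upper and lower bounds. The constants are large, and we have not evaluated the procedure experimentally. Distances computed from weight norms can be loose for deep networks. The lower bound for cross-validation is a worst-case statement, and its hard instance changes systematically with the sample size.

Three questions remain: (1) Can the $\log n$ term be removed with polylogarithmically many runs? (2) What is the best rate with a fixed number of adaptive rounds? (3) Can $\rho$ be replaced by average disagreement on unlabeled data, and at what cost?

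## References

- E. Bax and Y. Le. Some theory for practical classifier validation. arXiv preprint, 2015.
- P. Bayle, A. Bayle, L. Janson and L. Mackey. Cross-validation confidence intervals for test error. NeurIPS, 2020.
- G. Blanchard and F. Fleuret. Occam's hammer. COLT, 2007.
- A. Blum, A. Kalai and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. COLT, 1999.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.
- O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- R. Cummings and D. Durfee. Individual sensitivity preprocessing for data privacy. SODA, 2020.
- P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
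- L. Elmecker-Plakolm and M. Wicker. Certification-enhanced generalization bounds. arXiv:2610.06238, 2026.
- V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. NeurIPS, 2018.
- V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT, 2019.
- B. Kim and R. F. Barber. Black-box tests for algorithmic stability. *Information and Inference*, 2023.
- S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and generalization error. UAI, 2002.
- I. Kuzborskij and C. Lampert. Data-dependent stability of stochastic gradient descent. ICML, 2018.
- J. Langford. The cross validation problem. COLT, 2005.
- C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*, 2021.
- R. Liao, R. Urtasun and R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. ICLR, 2021.
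- B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.
- T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
- J. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. JMLR, 2024.
- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. JRSS B, 2024.
- R. Zhang, X. Liu, Y. Wang and L. Wang. McDiarmid-type inequalities for graph-dependent variables and stability bounds. NeurIPS, 2019.

## A Appendix

We use two standard facts (Boucheron et al., 2013).

- **Efron–Stein.** If changing the $t$-th of several independent variables changes $F$ by at most $a_t$, then $\operatorname{Var}F\le\frac14\sum_ta_t^2$.
- **Hoeffding.** If $X$ lies in an interval of length $a$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2a^2/8}$ for all real $\lambda$.

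### A.1 PAC-Bayes Results

**Proof of Lemma 2.1.** Conditionally on $S$ and $Q$, the expectation of $M(\iota,S)/(|\mathcal I|Q(\iota))$ is $|\mathcal I|^{-1}\sum_{\iota'}M(\iota',S)$. Its unconditional expectation is therefore at most $1$. Markov's inequality gives the claim. ∎

**Proof of Lemma 3.1.** We construct $M$, bound it from below, and apply Lemma 2.1.

*A fair bet for each list.* Fix $\iota$, and let $K=[n]\setminus\bigcup_{t\le m}N_{\iota_t}$. Define
$$\mu_j=\frac1n\sum_{i\in K}\varphi_j(z_i),\qquad w_j=1-\tfrac14(\varphi_j-\mu_j)\in\big[\tfrac12,\tfrac32\big],$$
$$M(\iota,S)=\prod_{t\text{ clean}}\frac{w_{j(t)}(z_{\iota_t})}{\langle w_{j(t)}\rangle_{\mathcal D}}.$$
The function $w_j$ is determined by the examples outside $\bigcup_{t<2^{j+1}}N_{\iota_t}$.

Let $t$ be the first clean position. Every later position $s$ has $j(s)\ge j(t)$ and $\iota_s\notin N_{\iota_t}$. Hence the function $w_{j(t)}$ and all later factors are determined by the examples outside $N_{\iota_t}$. By A1, conditionally on those examples, the factor at $t$ has mean $1$. Removing the factors one at a time gives $\mathbb E_SM(\iota,S)=1$.

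*A lower bound on the payoff.* Since $n-|K|\le dm$, we have $|\mu_j-\langle\varphi_j\rangle_S|\le dm/n$. The logarithm is $2$-Lipschitz on $[\frac12,\infty)$, so
$$\log w_j\ge\log v_j-\frac{dm}{2n}.$$
Using $-\log x\ge1-x$, we also have
$$-\log\langle w_j\rangle_{\mathcal D}\ge\tfrac14\big(\langle\varphi_j\rangle_{\mathcal D}-\langle\varphi_j\rangle_S\big)-\frac{dm}{4n}.$$
Sum both inequalities over all $m<2k$ positions. Each factor omitted from $M$ is at most $3$, and $\log3\le2$. For a regular list, (2) then gives
$$\log M(\iota,S)\ge\sum_{t=1}^m\log v_{j(t)}(z_{\iota_t})+\frac k4\big(L_{\mathcal D}(h_0)-L_S(h_0)\big)-\frac{3dk^2}{n}-2c(\iota).\tag{4}$$

*Change of measure.* Let $Q$ be the law of the last list given $S$ and the earlier rounds. Then
$$n^mQ(\iota)=\prod_tv^{(R-1)}_{j(t)}(z_{\iota_t}).$$
The weights of the last list are $v^{(R)}$. By Lemma 2.1 and (4), with probability at least $1-\delta$, either the last list is irregular or
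$$L_{\mathcal D}(h_0)-L_S(h_0)\le\frac4k\Big(\log\frac1\delta+\Delta+2c(\iota)\Big)+\frac{12dk}{n}.$$
For an irregular list, $U_k=1\ge L_{\mathcal D}(\hat h)$. For a regular list, $\rho(\hat h,h_0)\le1/k$, so the generalization gaps of $\hat h$ and $h_0$ differ by at most $2/k$. Comparing with (3) proves the lemma. ∎

### A.2 Perturbation Results

**Proof of Lemma 3.2.** The sample is fixed throughout. Write $\|g\|=\langle g^2\rangle_S^{1/2}$.

*Sensitivity to one entry.* Every model is trained after deleting at most $dm<1/\beta$ examples. Stability at $S$ and the triangle inequality give
$$\rho(\hat h,h_0)\le d\beta\le1/k,\qquad\rho(h_j,h_{j+1})\le2^{j+1}d\beta=\varepsilon2^j/k.$$
Thus every list is regular.

Changing one entry restores at most $d$ examples and then deletes at most $d$. Each $h_j$ therefore moves by at most $2d\beta$. Consequently $f_j$ changes by at most $4d\beta$, and $\varphi_j$ by at most $2\varepsilon2^{-j}$. By (1),
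$$\text{changing one entry changes }v_j\text{ by at most }\varepsilon2^{-j}\text{ at every point.}\tag{5}$$
Moreover, $v_j$ depends only on positions at levels at most $j+1$. There are fewer than $2^{j+2}$ of them.

*Contraction of the weights.* For a family $u=(u_j)$ of positive weights with $\langle u_j\rangle_S=1$, let $\Psi_j(u)$ be the expectation of $v_j$ when the list is drawn from $u$. Applying Efron–Stein at each $z_i$ and averaging gives
$$\mathbb E\|v_j-\Psi_j(u)\|^2\le\tfrac14\,2^{j+2}\varepsilon^24^{-j}=\varepsilon^22^{-j}.\tag{6}$$
Lists drawn from $u$ and $u'$ can be coupled so that an entry at level $l$ differs with probability $\frac12\langle|u_l-u_l'|\rangle_S\le\frac12\|u_l-u'_l\|$. By (5),
$$\|\Psi_j(u)-\Psi_j(u')\|\le\frac\varepsilon2\sum_{l=0}^{\min(j+1,J)}2^{l-j}\|u_l-u_l'\|.\tag{7}$$

Define
$$x_r=\max_j\,2^{j/2}\Big(\mathbb E\big\|v_j^{(r)}-v_j^{(r-1)}\big\|^2\Big)^{1/2}.$$
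For $r\ge1$, decompose
$$v^{(r+1)}-v^{(r)}=\big[v^{(r+1)}-\Psi(v^{(r)})\big]+\big[\Psi(v^{(r)})-\Psi(v^{(r-1)})\big]+\big[\Psi(v^{(r-1)})-v^{(r)}\big].$$
Apply (6) to the outer terms and (7) to the middle term. Since $\sum_{l\le j+1}2^{(l-j)/2}<5$, Minkowski's inequality gives
$$x_{r+1}\le2\varepsilon+\tfrac52\varepsilon x_r\le2\varepsilon+\tfrac12x_r.$$
We have $x_1\le2^{J/2-1}$ and $R=2J+3$. Hence
$$x_R\le4\varepsilon+2^{J/2-R}\le4\varepsilon+\frac1{8(J+1)}\le1.\tag{8}$$

*The mismatch at one level.* Fix a level $j$, and put $u=v_j^{(R-1)}$ and $g=v_j^{(R)}-u$. Then $\langle g\rangle_S=0$. For each position $t$ at this level, set
$$y_t=\frac{g(z_{\iota_t})}{u(z_{\iota_t})}\ge-\frac23.$$
For $y\ge-2/3$ we have $-\log(1+y)\le-y+y^2$. So this level contributes at most $|\sum_ty_t|+\sum_ty_t^2$ to $\Delta$.

Given the earlier rounds, the entries of the last list are independent. Let $\mathbb E_t$ average over $\iota_t$ alone. Define the function $g_t=\mathbb E_tg$, and put
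$$\tilde y_t=\frac{g_t(z_{\iota_t})}{u(z_{\iota_t})}.$$
By (5) and $u\ge\frac12$, we have $|y_t-\tilde y_t|\le2\varepsilon2^{-j}$. Since $g_t$ does not depend on $\iota_t$,
$$\mathbb E_t\tilde y_t=\langle g_t\rangle_S=0,\qquad \mathbb E\tilde y_t^2=\mathbb E\langle g_t^2/u\rangle_S\le2\,\mathbb E\|g\|^2\le2x_R^22^{-j}.$$

For distinct positions $s,t$ at this level, changing $\iota_s$ changes $\tilde y_t$ by at most $2\varepsilon2^{-j}$. The identities $\mathbb E_t\tilde y_t=\mathbb E_s\tilde y_s=0$ give
$$\mathbb E[\tilde y_t\tilde y_s]=\mathbb E\big[(\tilde y_t-\mathbb E_s\tilde y_t)(\tilde y_s-\mathbb E_t\tilde y_s)\big]\le4\varepsilon^24^{-j}.$$
Thus $\mathbb E(\sum_t\tilde y_t)^2\le2x_R^2+4\varepsilon^2$. With $\theta=\sqrt2x_R+2\varepsilon\le2$, we obtain
$$\mathbb E\Big|\sum_ty_t\Big|\le2\varepsilon+\theta,\qquad\mathbb E\sum_ty_t^2\le\theta^2\le2\theta.$$
By (8), their sum is at most $8\varepsilon+3\sqrt2x_R\le25\varepsilon+1/(J+1)$. Summing over the $J+1$ levels proves the lemma. ∎

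### A.3 Certificate Results

**Proof of Theorem 3.3.** If $dp\ge n$, output $U=1$. Otherwise, let $k_0$ be the largest power of two not exceeding $\sqrt{np/d}$. Since $p>1$, we have $1\le k_0\le n$.

For $s=0,\dots,\log_2k_0$, run the procedure at scale $k_s=2^{-s}k_0$ with failure probability $\delta_s=2^{-s-1}\delta$. Output the minimum of $1$ and all the results. Lemma 3.1 and a union bound show that this certificate is $\delta$-valid. A scale $2^J$ uses $(2J+3)(J+1)$ runs, and the scales can proceed in parallel. This gives the stated counts.

Fix $S$ and $\beta>\beta(S)$. If $10d\beta>1$, the claimed bound with $\beta$ in place of $\beta(S)$ follows from $U\le1$. Otherwise, let $k=k_s=2^J$ be the largest scale with $k\le1/(10d\beta)$.

Each index is drawn with probability at most $3/(2n)$, so
$$\mathbb E\,c(\iota)\le m^2\frac{3d}{2n}\le\frac{6dk^2}{n}.$$
Combining this with (3) and Lemma 3.2 gives
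$$\mathbb E\big(U-L_S(\hat h)\big)_+\le200\,d\beta(J+1)+\frac{4\big(\log(1/\delta_s)+2\big)}{k}+\frac{60dk}{n}.$$
The first term is $\mathcal O(d\beta\log n)$, and the last is at most $60\sqrt{dp/n}$. For the middle term there are two cases.

- If $s=0$, then $k\ge\frac12\sqrt{np/d}$, and the term is $\mathcal O(\sqrt{dp/n})$.
- If $s>0$, then $k>1/(20d\beta)$ and $\log(1/\delta_s)\le p+\log(2n)$. The term is $\mathcal O(d\beta\log(n/\delta))$.

Letting $\beta$ decrease to $\beta(S)$ completes the proof. ∎

**Proof of Corollary 3.4.** Apply Theorem 3.3 with failure probability $\delta/4$, and call its right-hand side $b(S)$. Let $\mathcal B$ be the event $L_{\mathcal D}(\hat h)>L_S(\hat h)+2b(S)$.

For each sample in $\mathcal B$, Markov's inequality gives $\mathbb P(U<L_{\mathcal D}(\hat h)\mid S)\ge\frac12$. Validity therefore implies $\mathbb P(\mathcal B)\le\delta/2$. Repeating the argument with the loss $1-\ell$ gives the other direction. ∎

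**Proof of Proposition 3.6.** Let $k=2^J$ be the largest power of two not exceeding $\min\{n/2,1/(2\beta)\}$. Use the fixed list $\iota_t=t$. Output $1$ if it is irregular, and otherwise output
$$U=\frac1k\Big(1+\sum_{t=1}^m\varphi_{j(t)}(z_t)+\sum_{j=0}^Ja_j\Big),\qquad a_j=\sqrt{2^{j+1}(p+J-j+1)}.$$
The $2^j$ examples at level $j$ are independent of $\varphi_j$. By Hoeffding's inequality, the sum of $\varphi_j$ over them falls below $2^j\langle\varphi_j\rangle_{\mathcal D}-a_j$ with probability at most $\delta e^{-(J-j+1)}$. A union bound, identity (2) and $\rho(\hat h,h_0)\le1/k$ prove validity.

If $A$ is $\beta$-stable at every sample, the list is always regular, because $m<1/\beta$ and $2^{j+1}\beta\le2^j/k$. The sum at level $j$ deviates from $2^j\langle\varphi_j\rangle_{\mathcal D}$ by at most $2^{j/2}$ in expected absolute value. Hence
$$\mathbb E\big(U-L_{\mathcal D}(\hat h)\big)_+\le\frac1k\Big(2+\sum_j(2^{j/2}+a_j)\Big)=\mathcal O\big(\sqrt{p/k}\big),$$
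which is the claimed bound. ∎

### A.4 Lower Bound Results

**Proof of Theorem 3.5.** Put $n'=n/d$ and $D=25n^2$. Examples are pairs $(x,y)\in[D]\times\{0,1\}$. Hypotheses are functions $h:[D]\to[0,1]$, the loss is $|h(x)-y|$, and $\rho$ is the sup distance. The sample consists of $d$ consecutive copies of each of $n'$ i.i.d. *originals* $(x_i,y_i)$.

*The stable algorithms.* Fix $\tau\in(0,1/4]$. For $\omega\in\{0,1\}^{[D]}$, let $\mathcal D_\omega$ draw $x$ uniformly and set $y=\omega(x)$ with probability $\frac12+\tau$. Define
$$A_\omega(S_K)=\tfrac12+\big(1-\beta(n-|K|)\big)_+\big(\omega-\tfrac12\big).$$
This algorithm is $\beta$-stable at every sample. Its final model is $\omega$, whose risk under $\mathcal D_\omega$ is $\frac12-\tau$. Under the uniform law $\mathcal D_0$ on examples, every hypothesis has risk $\frac12$.

Let $\alpha_i=\mathbf 1\{\omega(x_i)=y_i\}$, and let $B(K)$ index the originals with no copy in $K$. Define
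$$W_K(\omega)=\prod_{i\in[n']\setminus B(K)}(1+2\tau)^{\alpha_i}(1-2\tau)^{1-\alpha_i},\qquad W=W_{[n]}.$$
Draw $\omega$ uniformly, draw the originals from $\mathcal D_\omega$, and run the certificate on $A_\omega$ with coins $\xi$. The pair $(S,\omega)$ has probability
$$\pi(S,\omega)=2^{-D}(2D)^{-n'}W(\omega).$$
Let $\mathcal F$ be the event that the $x_i$ are distinct, so that $\mathbb P(\mathcal F^c)\le1/50$. Let $\mathcal E=\mathcal F\cap\{U<\frac12\}$.

It suffices to show that $\mathbb P(\mathcal E)\le\delta^{1/4}$. In that case
$$\mathbb P\big(U\ge\tfrac12\big)\ge1-4^{-1/4}-\tfrac1{50}>\tfrac14,$$
so some fixed $\omega$ has $U-L_{\mathcal D_\omega}(\hat h)\ge\tau$ with probability at least $\frac14$.

*The decoy.* We use an exponential race, a standard coupling device (see Li & Anantharam, 2021). Draw independent standard exponential variables $(E_\omega)$, and define
$$A'(S_K)=A_{\omega_K}(S_K),\qquad\omega_K=\arg\min_\omega E_\omega/W_K(\omega).$$
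For fixed $(E_\omega)$ and a fixed tie-breaking rule, this is a deterministic algorithm, since $W_K$ depends only on $S_K$.

For part 1, let $\mathcal K$ contain all sets with $n-|K|<1/\beta$. For part 2, let it contain $[n]$ and those chosen subsamples that satisfy this inequality. In both cases $\mathcal K$ is determined by $(S,\xi)$.

On sets with $n-|K|\ge1/\beta$, all these algorithms return the constant $\frac12$. So if $\omega_K=\omega$ for every $K\in\mathcal K$, the certificate behaves identically on $A'$ and $A_\omega$. Up to ties, this event says that
$$E_{\omega'}>E_\omega\max_{K\in\mathcal K}\frac{W_K(\omega')}{W_K(\omega)}\qquad\text{for all }\omega'\ne\omega.$$
Integrating over $E_\omega$, the probability of drawing $S$ under $\mathcal D_0$ and having this event occur is, for fixed $\xi$,
$$\pi'(S,\omega)=(2D)^{-n'}\Big(\sum_{\omega'}\max_{K\in\mathcal K}\frac{W_K(\omega')}{W_K(\omega)}\Big)^{-1}.$$

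These events are disjoint for different $(S,\omega)$. On those corresponding to $\mathcal E$, the certificate fails for $A'$ under $\mathcal D_0$. Validity therefore gives $\mathbb E_\xi\sum_{\mathcal E}\pi'\le\delta$. With $\Gamma=\pi/\pi'$, the Cauchy–Schwarz inequality yields
$$\mathbb P(\mathcal E)^2\le\delta\;\mathbb E[\Gamma\,\mathbf 1_{\mathcal F}].\tag{9}$$
It remains to choose $\tau$ so that $\mathbb E[\Gamma\,\mathbf 1_{\mathcal F}]\le e^{p/2}$.

*The likelihood ratio.* Put $\kappa=\log\frac{1+2\tau}{1-2\tau}\le5\tau$, and let $\alpha'$ be the agreement vector of $\omega'$. Then
$$\Gamma=\sum_{\omega'}2^{-D}W(\omega')\max_{K\in\mathcal K}e^{\kappa Y_K},\qquad Y_K=\sum_{i\in B(K)}(\alpha_i-\alpha_i').$$
On $\mathcal F$, the function $2^{-D}W$ is a probability mass function, and it is the conditional law of $\omega$ given $(S,\xi)$. Under this law, the agreements are independent Bernoulli$(\frac12+\tau)$ variables. Hence, on $\mathcal F$,
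$$\mathbb E[\Gamma\mid S,\xi]=\mathbb E\max_{K\in\mathcal K}e^{\kappa Y_K},\tag{10}$$
where $\alpha$ and $\alpha'$ are independent vectors of this kind. Also, $|B(K)|<1/(d\beta)$ for every $K\in\mathcal K$.

*Part 1.* The right-hand side of (10) is at most $e^{5\tau/(d\beta)}$. We may therefore take
$$\tau=\min\{1/4,\ d\beta p/10\}.$$
For the sampling term, use as the decoy $A_\omega$ itself, with $\omega$ uniform and data from $\mathcal D_0$. Then (9) holds with $\pi'=2^{-D}(2D)^{-n'}$ and $\Gamma=W(\omega)$. Since $\mathbb E\,\Gamma=(1+4\tau^2)^{n'}$, we may also take
$$\tau=\min\big\{1/4,\ \sqrt{dp/(8n)}\big\}.$$
The larger of these two choices proves part 1.

*Part 2.* Now $|\mathcal K|\le q+1$. Hoeffding's lemma gives $\mathbb Ee^{\lambda Y_K}\le e^{\lambda^2/(4d\beta)}$. For any $a\ge1$, Jensen's inequality bounds (10) by
$$\Big(\sum_{K\in\mathcal K}\mathbb Ee^{a\kappa Y_K}\Big)^{1/a}\le\exp\Big(\frac{\log(q+1)}{a}+\frac{a\kappa^2}{4d\beta}\Big).$$
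Choose
$$a=1+\frac{4\log(q+1)}{p},\qquad\tau=\min\left\{\frac14,\ \frac p5\sqrt{\frac{d\beta}{p+4\log(q+1)}}\right\}.$$
Each term in the exponent is then at most $p/4$, which proves part 2. ∎
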